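# The Least Capacity of Multilevel Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ólafsson and Abu-Mostafa showed that $k$ parallel hyperplanes separate at least $2\sum_{i\le n+k-1}\binom{N-1}{i}$ dichotomies of any $N$ points in general position in $\mathbf R^n$. We determine how far this bound can be improved when there are many thresholds. For fixed $n\ge2$ and $\sqrt N\log^2N\le k\le N/4$, the least number of separable dichotomies is within a constant factor of the same sum with upper limit $2n+k-2$. In this range, a variable is therefore worth two thresholds in the worst case. Under a stronger general position condition, and again for fixed $n$, we determine the least number for every $k\le N/4$ to within a power of $\log N$.

**Index Terms**—Capacity, dichotomy, function counting, general position, multilevel threshold element, parallel hyperplanes.

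## I. INTRODUCTION

A threshold element classifies an input by comparing a weighted sum with a threshold. Its capacity is measured by the number of ways in which it can split a set of inputs into two classes. Cover [2] showed that this number is the same for all sets of $N$ points in general position in $\mathbf R^n$.

A multilevel element compares the sum with $k$ thresholds and changes its output at each of them. For this element, Takiyama [3] proposed the count

$$2\sum_{i=0}^{n+k-1}\binom{N-1}{i}. \tag{1}$$

Krueger [4] and Ólafsson and Abu-Mostafa [1] observed that the true number depends on the points, and it was shown in [1] that (1) survives as a lower bound. Partitions by parallel hyperplanes were studied further in [5] and [6]. In particular, Anthony [5] improved the upper bound of [1] to order $N^{n+k-1}$, so (1) has the right order when $n$ and $k$ are fixed. When $k$ grows, a large gap remains, and we know of no improvement in the order of (1) that holds for every set in general position.

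Here we give such an improvement and a matching example. For fixed $n\ge2$ and $\sqrt N\log^2N\le k\le N/4$, the bound (1) can be multiplied by a factor of order $(N/k)^{n-1}$, and by no more. For smaller $k$ we obtain bounds that match up to logarithmic factors, provided that no hyperplane through $n$ inputs is parallel to a line through two others.

## II. DEFINITIONS AND PROBLEM DESCRIPTION

Let $S$ be a set of $N>n$ points in $\mathbf R^n$. It is in *general position* if no hyperplane contains $n+1$ of its points. It is in *strong general position* if, in addition, no hyperplane through $n$ of its points is parallel to a line through two others. Almost every set satisfies both conditions.

A *dichotomy* is a coloring $f:S\to\{+1,-1\}$. We regard an ordering $\pi$ of $S$ as a path with $N-1$ edges. A *change* of $f$ is an edge whose ends have different colors, and $\kappa_\pi(f)$ is the number of changes. The changes cut $\pi$ into *runs*. The first point of a run is its *head*.

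An ordering is *linear* if some function $w\cdot x$ increases strictly along it. A dichotomy is *separable* by a $k$-level threshold element if $\kappa_\pi(f)\le k$ for some linear ordering $\pi$. As in the counts of [1], either color may come first. Let $M(S,k)$ be the number of separable dichotomies. We write $m(N,n,k)$ for its minimum over sets in general position, and $m^*(N,n,k)$ for its minimum over sets in strong general position.

The number of dichotomies with at most $j$ changes in a given ordering is

$$B(j)=2\sum_{i=0}^{j}\binom{N-1}{i}.$$

Thus (1) equals $B(n+k-1)$. Comparing consecutive binomial coefficients gives

$$B(j)\le3\binom{N-1}{j},\qquad \frac N{2j}\le\frac{B(j)}{B(j-1)}\le\frac Nj\qquad(1\le j\le N/4), \tag{2}$$

and the last inequality holds for all $1\le j\le N$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may vary from line to line.

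**Theorem 1:** If $n\ge2$, $N\ge4n$, and $\sqrt N\log^2N\le k\le N/4$, then

$$n^{-Cn}B(2n+k-2)\le m(N,n,k)\le B(2n+k-2).$$

**Theorem 2:** If $n\ge2$, $N\ge4n$, and $1\le k\le N/4$, then

$$n^{-Cn}\min\Big\{\frac{N^2}{k^2},\frac N{\log^4N}\Big\}^{n-1}\le\frac{m^*(N,n,k)}{B(k)}\le\min\Big\{\frac{N^2}{k^2},4N\Big\}^{n-1}.$$

The limit $2n+k-2$ arises as follows. Any $n$ points can be enclosed in a thin slab at the cost of two thresholds. In another ordering, these points may form $n$ runs of length one, which contribute $2n$ changes. The difficulty is that the slab dictates the direction of all the other hyperplanes. Moreover, as noted in [1], one dichotomy may have several essentially different realizations. A lower bound must control this repetition for an arbitrary input set.

## III. LOWER BOUND

For many $n$-point sets $X$, we will construct separable dichotomies using a slab at $X$. We will then give a randomized rule that guesses $X$ from the dichotomy alone. The success of this rule limits how often the dichotomies can coincide.

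Until Section III-F, let $S$ be in general position, let $n\ge2$, and assume

$$C_0n^2\log^4N\le k\le N/4. \tag{3}$$

Put

$$\ell=n+\Big\lceil\frac{N\log^3N}{k^2}\Big\rceil,\qquad h=\Big\lceil\frac Nk\Big\rceil+\lceil\ell\log N\rceil,\qquad \Lambda=\lceil n\log N\rceil,$$

$$D=C_1hn\log^2N,\qquad s=C_2n^2k^2\ell/N.$$

Here $C_0,C_1,C_2$ are sufficiently large absolute constants, chosen in this order. Condition (3) makes $N$ large and gives $h\le C(N/k+n\log N)$. Consequently,

$$\ell\le n+1+N/k,\qquad nh\le N/100,\qquad k+\Lambda\le(N-1)/3. \tag{4}$$

### A. Distance between orderings

Let $R$ be a random subset of $S$ containing each point independently with probability $1/\ell$. The *partners* of $x$ in an ordering are the nearest points of $R$ strictly before and strictly after $x$. They form an unordered *partner pair*. If either partner is missing, the pair takes the single value "undefined." Define

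$$d(\pi,\pi')=\sum_{x\in S}\Pr\{x\text{ has different partner pairs in }\pi\text{ and }\pi'\}.$$

This function is symmetric and satisfies the triangle inequality. Summing a geometric series shows that any fixed point is the left partner of at most one point in expectation. The same holds for right partners.

Let $\mu_{\pi,p}$ be the distribution on dichotomies in which the first color is uniform and each edge of $\pi$ is a change independently with probability $p$. Suppose that $J$ is an integer with $0<p=J/(N-1)\le1/3$. Then $J$ is the most likely number of changes, so it has probability at least $1/N$. An individual dichotomy becomes more likely as its number of changes decreases. Hence every set $\mathcal A$ of dichotomies with $\kappa_\pi\le J$ satisfies

$$|\mathcal A|\le NB(J)\,\mu_{\pi,p}(\mathcal A). \tag{5}$$

We first show that distant orderings have few dichotomies in common.

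**Claim 1:** Let $k\le J\le(N-1)/3$. For any two orderings, the number of dichotomies with $\kappa_\pi\le J$ and $\kappa_{\pi'}\le J$ is at most

$$3NB(J)\exp\big(-c\,d(\pi,\pi')/h\big).$$

*Proof:* Number the points $1,\dots,N$ along $\pi$. Let $E$ be the set of edges of $\pi'$ that are not edges of $\pi$. For $e=\{y,z\}\in E$ with $y<z$, put

$$I_e^-=[y,\min(z,y+h)],\qquad I_e^+=[\max(y,z-h),z].$$

Let $U$ be the set of points covered by these intervals. We first prove

$$d(\pi,\pi')\le3|U|+8\ell. \tag{6}$$

Suppose that

1. $x$ has partners $a<x<b$ in $\pi$;
2. $x-a\le h$ and $b-x\le h$;
3. none of $a,x,b$ lies in $U$;
4. $[a,b]$ contains neither end of $\pi'$.

Then the neighbors of $x$ in $\pi'$ are $x\pm1$. An edge of $E$ with one end in $(x,b)$ has its other end there too, since otherwise one of its intervals would contain $x$ or $b$. Thus $\pi'$, followed from $x$ through $x+1$, stays in $(x,b)$ until it reaches $b$. The same argument applies on the side of $a$. So $x$ has the same partner pair in both orderings.

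Summed over $x$, the probabilities of failure of the four conditions are at most $2\ell$, $2N(1-1/\ell)^h\le2$, $3|U|$, and $2(2\ell+1)$, respectively. This proves (6).

After reversing $\pi$ if necessary, the intervals $I_e^+$ cover at least $|U|/2$ points. A minimal subcover splits into two families of disjoint intervals. Hence there is $E'\subseteq E$ whose intervals $I_e^+$ are disjoint and cover at least $|U|/4$ points. Let $\lambda_e$ be the number of edges of $\pi$ in $I_e^+$. Then

$$2\le\lambda_e\le h,\qquad \sum_{e\in E'}\lambda_e\ge|U|/6.$$

Let $T$ count the edges of $E'$ whose ends have different colors, and set $p=J/(N-1)$, so that $1/h\le p\le1/3$. Under $\mu_{\pi',p}$, the variable $T$ is binomial with mean $p|E'|$.

Under $\mu_{\pi,p}$, expose the colors from left to right. On reaching the first point of $I_e^+$, we know the color of the left end of $e$ and the status of all earlier edges of $E'$. The status of $e$ is then decided by the parity of $\lambda_e$ new trials. Its ends therefore differ with conditional probability at least

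$$q_e=\tfrac12\big(1-(1-2p)^{\lambda_e}\big)\ge\max\{4p/3,\ 0.4\lambda_e/h\}.$$

Thus $T$ stochastically dominates a sum of independent indicators with mean

$$Q=\sum_{e\in E'}q_e\ge\frac{|U|}{15h},$$

whereas $p|E'|\le3Q/4$. The Chernoff bounds give

$$\mu_{\pi,p}(T\le7Q/8)\le e^{-Q/144},\qquad \mu_{\pi',p}(T>7Q/8)\le e^{-Q/144}.$$

By (5), the required number is at most $2NB(J)e^{-Q/144}$. Now use (6) and $\ell\le h$. ∎

### B. A parity estimate

**Claim 2:** Let a set of size $b$ be divided into $r$ parts, and let $j$ be even with $2j+r<b$. A uniformly random $j$-subset meets every part in an even number of elements with probability at least $16^{-r}$.

*Proof:* Let the parts have sizes $b_i$. Give a vector $(a_i)$ with sum $j$ the weight $\prod_i\binom{b_i}{a_i}$, and consider vectors of positive weight.

If two coordinates are odd, reduce each by one. For the reduced vector, put $\rho_i=(a_i+1)/(b_i-a_i)$, allowing the value $\infty$, and let $\rho=\min_i\rho_i$. The reduction has multiplied the weight by at least $\rho^2$. Also $\rho\le(j+r)/(b-j)<1$, so a part attaining the minimum has room for two more elements. Add two to its coordinate. This multiplies the weight by at least $1/(4\rho^2)$.

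After at most $r/2$ such steps, all coordinates are even, and the weight is at least $2^{-r}$ times its original value. The original vector is determined by the final vector, the set of odd coordinates, and the number of additions made to each part. Each final vector therefore arises from at most $2^r4^r$ original vectors. ∎

### C. A family of linear orderings

The next claim supplies all the geometry needed under (3). Its proof uses simplices of maximum volume, in the manner of barycentric spanners [8].

**Claim 3:** There are sets $L\subseteq G\subseteq S$, a family $\mathcal X$ of at least $n^{-Cn}N^n$ subsets of $L$ of size $n$, and linear orderings $\pi_X$ for $X\in\mathcal X$, with the following properties.

(a) $X$ is an interval of $\pi_X$. The ordering remains linear if the first $n-1$ points of $X$ are permuted arbitrarily. In strong general position, all $n$ may be permuted.

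(b) The last $h$ points of $\pi_X$ lie outside $G$.

(c) The expected number of $x\in L$ that do not have two $\pi_X$-partners in $G$ is at most $2\ell+4(n+1)h$.

*Proof:* Remove from $S$ the vertices of an $n$-simplex of maximum volume. Repeat with the remaining points until $2h$ simplices have been removed. By (4), the remainder $S'$ has at least $N/2$ points.

By maximality, every point of $S'$ has barycentric coordinates in $[-1,1]$ with respect to each removed simplex. Give affine functions the norm $\|u\|=\max_{S'}|u|$, and put $\varepsilon=1/(6n+6)$. If $\|u\|=1$, each removed simplex has a vertex at which $|u|\ge6\varepsilon$.

For each $n$-subset $X$ of $S'$, choose an affine function $u_X$ of norm one that vanishes on $X$. Choose its sign so that $u_X\ge6\varepsilon$ at $h$ or more points. The unit sphere of this $(n+1)$-dimensional normed space can be covered by $(3/\varepsilon)^{n+1}$ balls of radius $\varepsilon$. Hence there is $u_0$ for which the family

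$$\mathcal X=\{X:\|u_X-u_0\|\le\varepsilon\}$$

has the required size. Put

$$L=\{x\in S':u_0(x)\le\varepsilon\},\qquad G=\{x\in S':u_0(x)\le4\varepsilon\}.$$

Every $X\in\mathcal X$ is contained in $L$. Moreover, $u_X\le2\varepsilon$ on $L$, $u_X>3\varepsilon$ on $S'\setminus G$, and $u_X\le5\varepsilon$ on $G$.

We obtain $\pi_X$ by breaking the ties of $u_X$. Write $X=X'\cup\{x_0\}$ with $|X'|=n-1$, and let $v$ be an affine function with $v=0$ on $X'$ and $v(x_0)=1$. No two points $y,y'\notin X$ agree under both $u_X$ and $v$. Otherwise $v(y)u_X-u_X(y)v$, which is nonzero at $x_0$, would vanish at the $n+1$ points of $X'\cup\{y,y'\}$.

For small $\delta>0$, the only ties of $u_X+\delta v$ are therefore within $X'$, and $x_0$ comes immediately after $X'$. Since $X'$ is affinely independent, a further small perturbation orders it in any desired way. Fix one such ordering as $\pi_X$. In strong general position, $u_X$ has no ties outside $X$, so perturbing $u_X$ directly permutes all of $X$ without affecting the other points. This proves (a), and (b) follows from the bounds on $u_X$.

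For (c), removed points serve as partners at most $4(n+1)h$ times in expectation. Missing left partners contribute at most $\ell$. Finally, $L$ precedes $S'\setminus G$. So if $x\in L$ has no right partner, or has a partner in $S'\setminus G$, then $R$ misses every point after $x$ up to and including the last point of $L$. These probabilities sum to at most $\ell$. ∎

From now on we write $\kappa_X$ for $\kappa_{\pi_X}$ and $d(X,Y)$ for $d(\pi_X,\pi_Y)$.

For each $X$, define a distribution on *reference sets* $Z\in\mathcal X$ by

$$\nu_X(Z)\propto e^{-d(X,Z)/D}.$$

We use exponential weights here and below because they are stable under small changes in their input, as in the exponential mechanism of McSherry and Talwar [7]. The triangle inequality gives

$$\nu_Y(Z)\ge e^{-2}\nu_X(Z)\qquad\text{if }d(X,Y)\le D. \tag{7}$$

The normalizing sum is at least one. Thus the mean of $d(X,Z)/D$ is at most the entropy of $\nu_X$, which is at most $n\log N$.

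Choose $Z\sim\nu_X$ independently of $R$. For $x\in L$, let $\theta_X(x)$ be the probability that $x$ has different partner pairs in $\pi_X$ and $\pi_Z$, or does not have two $\pi_X$-partners in $G$. Put $\theta_X=0$ outside $L$. By Claim 3(c),

$$\sum_x\theta_X(x)\le2Dn\log N. \tag{8}$$

Define the *score*

$$W_X(f)=\sum_I\Big(\theta_X(\text{head of }I)+e^{-|I|/(2\ell)}\Big),$$

where $I$ ranges over the runs of $f$ in $\pi_X$. It is a weighted count of short runs and of heads with unreliable partners. Inserting or deleting a change alters the score by at most 3. Recoloring one point therefore alters it by at most 6.

Call $f$ *bad for* $X$ if $\kappa_X(f)\le k$ and at least one of the following holds:

- $W_X(f)>s$;
- $\kappa_Y(f)\le k+\Lambda$ for some $Y\in\mathcal X$ with $d(X,Y)>D$.

**Claim 4:** At most $e^{-n\log^2N}B(k)$ dichotomies are bad for any given $X$.

*Proof:* By Claim 1 and (2), the second alternative accounts for at most

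$$3N^{n+1+\Lambda}B(k)\exp(-cC_1n\log^2N)$$

dichotomies. For large $C_1$, this is at most half the stated bound.

For the first alternative, sample $f$ from $\mu_{\pi_X,p}$ with $p=k/(N-1)$. Let $T_1$ be the sum of $\theta_X$ over the right ends of the changes. Extend the sequence of trials indefinitely, let $\xi_1,\xi_2,\dots$ be the waiting times for successive changes, and put

$$T_2=\sum_{i=1}^ke^{-\xi_i/(2\ell)}.$$

If $\kappa_X(f)\le k$, then $W_X(f)\le2+T_1+T_2$. Each $T_i$ is a sum of independent variables in $[0,1]$. We have $\mathbf ET_2\le2kp\ell$, and (8) gives

$$\mathbf ET_1\le2C_1phn^2\log^3N\le CC_1n^2\Big(\log^3N+\frac{k\ell}N\log^4N\Big).$$

Since $\log^3N\le k^2\ell/N$ and $\log^4N\le k$, both means are at most $s/16$ when $C_2$ is large. The inequality $\mathbf Ee^{T_i}\le e^{2\mathbf ET_i}$ then gives

$$\Pr(T_i\ge s/2-1)\le e^{-s/4}.$$

By (5), the first alternative accounts for at most $2NB(k)e^{-s/4}$ dichotomies. This suffices because $s\ge C_2n^2\log^3N$. ∎

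### D. Constructing dichotomies

Fix $X\in\mathcal X$. Let $K$ consist of $X$ and the next $\ell-1$ points of $\pi_X$. Call the edges meeting $K$ *frozen*, the last $\lceil N/k\rceil$ edges *terminal*, and all others *free*. By Claim 3(b), no edge is both frozen and terminal, and all terminal edges come after $G$. By (4), the number $N'$ of free edges satisfies

$$N'\ge3N/4,\qquad N-1-N'\le2n+2+2N/k.$$

Let $j$ be the even one of $k-2$ and $k-3$. Let $\mathcal F_X$ consist of the dichotomies with $j$ changes on free edges, $k-2-j$ on terminal edges, and none on frozen edges. We have

$$\binom{N'}j\Big/\binom{N-1}j\ge\Big(1-\frac{N-1-N'}{N-k}\Big)^k\ge c^n.$$

Using (2), and counting the choices of the terminal change when $k$ is odd, we obtain

$$|\mathcal F_X|\ge c^n(k/N)^2B(k). \tag{9}$$

Put $\tau=\ell$ if $S$ is in strong general position, and $\tau=1$ otherwise. For $g\in\mathcal F_X$ and $0\le t<\tau$, obtain $f_{g,t}$ from $g$ by reversing the colors of $X$ and of the next $t$ points. Then $\kappa_X(f_{g,t})\le k$. Let $\mathcal C_{g,t}$ be the set of all $2^n$ dichotomies that agree with $f_{g,t}$ outside $X$.

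Every member of $\mathcal C_{g,t}$ is separable. Indeed, by Claim 3(a), we can permute $X$ so that the points where this member differs from $g$ form an interval. When $t=0$, permuting the first $n-1$ points is enough. In the new ordering $g$ still has $k-2$ changes, and reversing the colors on an interval adds at most two.

For fixed $X$, the sets $\mathcal C_{g,t}$ are disjoint. To recover $t$, count the points of $K\setminus X$ whose color differs from that of the point following $K$. This also recovers $g$.

Given $Z$ and $R$, say that $f$ *splits* $x$ if $x$ has two $\pi_Z$-partners, both in $G$, to which $f$ gives different colors. For $x\in X$, put

$$\psi_g(x)=\Pr_{Z\sim\nu_X,\,R}\{R\cap K=\emptyset\text{ and }g\text{ does not split }x\}.$$

**Claim 5:** The average of $\prod_{x\in X}\psi_g(x)$ over $g\in\mathcal F_X$ is at least $16^{-3n-1}$.

*Proof:* Take an independent pair $(Z_x,R_x)$ for each $x\in X$. Since $|K|\le2\ell$, all the sets $R_x$ miss $K$ with probability at least $16^{-n}$. Fix such an outcome.

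The resulting partners include at most $2n$ points of $G$. In $\pi_X$, these points divide the free edges into at most $2n+1$ parts. By Claim 2, a uniform $g\in\mathcal F_X$ has an even number of changes in every part with probability at least $16^{-2n-1}$. No other change lies between two of these points. They then all have the same color, so $g$ splits no $x\in X$. ∎

### E. Guessing the slab

Define

$$\gamma_Y(f)=(\kappa_Y(f)-k)_++(W_Y(f)-s)_+,$$

where $a_+=\max(a,0)$, and

$$\varphi_{Y,f}(x)=\Pr_{Z\sim\nu_Y,\,R}\{f\text{ does not split }x\}.$$

Given $f$, the guessing rule has two steps.

1. Choose $Y\in\mathcal X$ with probability $\sigma_f(Y)$ proportional to $e^{-\gamma_Y(f)}$.
2. Draw $n$ points independently from those heads of $f$ in $\pi_Y$ that belong to $L$, with probabilities proportional to $\varphi_{Y,f}$. If the total weight is zero, give no output.

Let $P(X\mid f)$ be the probability that the drawn points form $X$. Clearly $\sum_XP(X\mid f)\le1$.

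The total weight in the second step is at most $3W_Y(f)$. To see this, let $x\in L$ be the head of a run $I$, and suppose that $f$ does not split $x$. Outside an event of probability $\theta_Y(x)$, its two $\pi_Y$-partners exist and have the same color. Then there is a preceding run $I'$, and $R$ misses either $I'$ or $I\setminus\{x\}$. This has probability at most $e^{-|I'|/\ell}+2e^{-|I|/\ell}$. Summing over the runs gives the assertion.

**Claim 6:** If $f_{g,t}$ is not bad for $X$, then

$$\sum_{f\in\mathcal C_{g,t}}P(X\mid f)\ge(c/s)^n\prod_{x\in X}\psi_g(x).$$

*Proof:* Write $f_0=f_{g,t}$, and let $\mathcal Y=\{Y:\gamma_Y(f_0)\le\Lambda\}$. Since $\gamma_X(f_0)=0$,

$$\sigma_{f_0}(\mathcal Y)\ge1-\binom Nne^{-\Lambda}\ge\frac12.$$

Fix $Y\in\mathcal Y$. Since $f_0$ is not bad, $d(X,Y)\le D$. Go through the points of $X$ in the order $\pi_Y$, giving each the color opposite to that of its predecessor, if it has one. This produces $f^Y\in\mathcal C_{g,t}$ for which every point of $X$ is a head in $\pi_Y$.

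At most $n$ points have been recolored, so each of the costs $\gamma$ has changed by at most $8n$. Hence

$$\sigma_{f^Y}(Y)\ge e^{-16n}\sigma_{f_0}(Y),\qquad W_Y(f^Y)\le s+\Lambda+6n\le2s.$$

Also, $f^Y$ agrees with $g$ outside $K$. By (7),

$$\varphi_{Y,f^Y}(x)\ge e^{-2}\psi_g(x)\qquad(x\in X).$$

On input $f^Y$, the rule therefore chooses $Y$ and then outputs $X$ with probability at least

$$e^{-16n}\sigma_{f_0}(Y)\prod_{x\in X}\frac{\psi_g(x)}{6e^2s}.$$

Summing over $Y\in\mathcal Y$ proves the claim. ∎

### F. The resulting bounds

We have

$$M(S,k)\ge\sum_{X\in\mathcal X}\ \sum_{f\text{ separable}}P(X\mid f).$$

For each $X$, restrict the inner sum to the disjoint sets $\mathcal C_{g,t}$ for which $f_{g,t}$ is not bad. Claims 4, 5, and 6 give

$$M(S,k)\ge(c/s)^n\sum_{X\in\mathcal X}\Big(\tau\,16^{-3n-1}|\mathcal F_X|-e^{-n\log^2N}B(k)\Big).$$

By (9), and because $N$ is large, the subtracted term is at most half the first. Substituting the bounds on $|\mathcal X|$ and $|\mathcal F_X|$ and the value of $s$, we conclude that, under (3),

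$$M(S,k)\ge n^{-Cn}\,\frac\tau\ell\,B(k)\Big(\frac{N^2}{k^2\ell}\Big)^{n-1}. \tag{10}$$

*Lower bound in Theorem 1:* Suppose first that (3) holds. Here $\ell=n+1$, so (10) and (2) give

$$M(S,k)\ge n^{-Cn}B(k)(N/k)^{2n-2}\ge n^{-Cn}B(2n+k-2).$$

If (3) fails, then $\sqrt N/\log^2N<C_0n^2$, so $N\le n^C$. In this case $B(2n+k-2)\le n^{Cn}B(k)$, and the bound $M(S,k)\ge B(k)$ from a single ordering suffices. ∎

*Lower bound in Theorem 2:* If (3) holds, use (10) with $\tau=\ell$ and

$$\ell\le(n+2)\max\{1,N\log^3N/k^2\}.$$

If (3) fails, a bound of the strength of (1) is enough, and we include a short derivation. A family of dichotomies *strongly shatters* a set $T$ if it contains $2^{|T|}$ members that agree outside $T$. The reverse Sauer inequality [9] states that a family has at least as many members as there are sets that it strongly shatters.

Let $T\subseteq S$ have $n+k-1$ points. Pass a hyperplane through $n$ of them, and a parallel hyperplane through each of the others. By strong general position, these $k$ hyperplanes are distinct and contain no other input. Small perturbations give every coloring of $T$ without changing the remaining colors. Thus

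$$M(S,k)\ge\binom N{n+k-1}\ge\frac{B(k)}3\Big(\frac N{2(n+k)}\Big)^{n-1}.$$

This suffices because $k<C_0n^2\log^4N$. ∎

## IV. UPPER BOUND

We now construct a set whose linear orderings all have nearly the same edges. We take rapidly increasing points on the moment curve,

$$x_i=(t_i,t_i^2,\dots,t_i^n),\qquad t_i=e^{5i},\qquad 1\le i\le N.$$

Stretched sets of this general kind are familiar extremal examples in discrete geometry (e.g., [10]). Call this set $S_0$.

**Claim 7:** Let $N>n\ge2$ and $k\ge1$. The set $S_0$ is in strong general position, and

$$M(S_0,k)\le\min\Big\{B(2n+k-2),\ 4^{n-1}\binom N{n-1}B(k)\Big\}. \tag{11}$$

If $N\ge2(2n+k-1)$, then $M(S_0,k)<B(2n+k-2)$.

*Proof:* General position holds because a nonzero polynomial of degree at most $n$ has at most $n$ roots. The hyperplane through $x_{a_1},\dots,x_{a_n}$ corresponds to $Q(t)=\prod_r(t-t_{a_r})$. For any other index $i$, the value $Q(t_i)$ is a nonzero integer polynomial in $e^5$, whose highest and lowest degrees sum to $ni+\sum_ra_r$. Since $e^5$ is transcendental, these values are distinct. This is strong general position.

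Suppose that $f$ is separated using $w$, and put $P(t)=\sum_{r=1}^nw_rt^r$. The convex piecewise linear function

$$y\longmapsto\max_{r:\,w_r\ne0}\big(\log|w_r|+ry\big)$$

has at most $n-1$ breakpoints. For each breakpoint, choose an index $i$ with $5i$ nearest to it. Let $A$ be the set of chosen indices.

If $i\notin A$, then $5i$ is at distance at least $5/2$ from every breakpoint. Since $e^{5/2}>10$, the largest term of $P(t_i)$, of degree $r$ say, exceeds the term of degree $r'$ in absolute value by a factor of at least $10^{|r-r'|}$. So $P(t_i)$ lies between $7/9$ and $11/9$ times its largest term.

The absolute value of the largest term grows by a factor of at least $e^5$ at each step. Hence $|P(t_i)|$ increases strictly over the indices outside $A$. If $i$ and $i+1$ both lie outside $A$, there is no breakpoint between $5i$ and $5i+5$, so $P(t_i)$ and $P(t_{i+1})$ have the same sign.

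It follows that every pair $\{x_i,x_{i+1}\}$ with $i,i+1\notin A$ is adjacent in the ordering given by $w$, once the points indexed by $A$ are deleted. Deleting points cannot increase the number of changes. Thus at most $k$ of these pairs have different colors. At most $2(n-1)$ pairs meet $A$, so $f$ has at most $2n+k-2$ changes in the ordering $x_1,\dots,x_N$. This proves the first bound in (11).

For the second, enlarge $A$ to size $n-1$. Then specify $f$ by giving $A$, the changes on the edges meeting $A$, the first color, and the at most $k$ remaining changes.

Finally, if $N\ge2(2n+k-1)$, there is a dichotomy with $2n+k-2$ changes along $x_1,\dots,x_N$ and no run of length one. Each point meets at most one of its changes. If it were separable, it would have at most $k+n-1$ changes, a contradiction. ∎

Together with (2), Claim 7 gives the upper bounds in Theorems 1 and 2.

## V. DISCUSSION

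The two bounds identify the best summation limit in (1) over a wide range.

**Corollary:** For each $n\ge2$ there is $c_n>0$ with the following property. If $N\ge4n$ and $\sqrt N\log^2N\le k\le c_nN$, then the largest $j$ for which $m(N,n,k)\ge B(j)$ is exactly $2n+k-3$.

*Proof:* For small $c_n$, the hypotheses force $2n\le k\le N/8$. By (2),

$$\frac{B(2n+k-2)}{B(2n+k-3)}\ge\frac N{4k}\ge\frac1{4c_n}.$$

This exceeds the factor $n^{Cn}$ in Theorem 1 when $c_n$ is small enough, so $j=2n+k-3$ is valid. Claim 7 excludes every larger $j$. ∎

The bound (1) treats variables and thresholds alike, and the results of [1] suggested that a threshold is the more valuable of the two. In the range of Theorem 1, the worst case behaves differently. For fixed $n$, the quantities $m(N,n+1,k)$ and $m(N,n,k+2)$ have the same order. Both exceed $m(N,n,k+1)$ by a factor of order $N/k$.

Theorem 2 shows where this behavior begins. Fix $n$ and let $k\approx N^\beta$ with $0<\beta<1$. Then

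$$m^*(N,n,k)=B(k)\,N^{(n-1)\min\{1,\,2-2\beta\}+o(1)},$$

whereas (1) has order $B(k)N^{(n-1)(1-\beta)}$. Table I compares the two. The improvement is greatest near $k=\sqrt N$.

**TABLE I**
Factor gained per variable in strong general position, up to powers of $\log N$

| $k$ | Bound (1) | Least possible |
|---|---|---|
| $N^{1/4}$ | $N^{3/4}$ | $N$ |
| $N^{1/2}$ | $N^{1/2}$ | $N$ |
| $N^{3/4}$ | $N^{1/4}$ | $N^{1/2}$ |

Some questions remain. We do not know whether $m(N,n,k)/B(2n+k-2)$ tends to one for fixed $n$ in the range of Theorem 1. We also do not know whether the logarithmic loss in Theorem 2, or its stronger position hypothesis, can be removed. For fixed $k$, our lower bound does not improve on (1).

## VI. SUMMARY

For fixed $n\ge2$ and $\sqrt N\log^2N\le k\le N/4$, every set of $N$ points in general position has at least a constant multiple of $2\sum_{i\le2n+k-2}\binom{N-1}{i}$ dichotomies separable by a $k$-level threshold element. An explicit set has no more than this sum. In strong general position, for fixed $n\ge2$ and every $1\le k\le N/4$, the least number is $B(k)\min\{N^2/k^2,N\}^{n-1}$, to within a power of $\log N$.
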